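# Tradeoffs between Control Deviation and State Error for Mixed-Integer Optimal Control with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an equidistant grid, a relaxed control with $M$ components can be rounded under vanishing constraints with integral control deviation at most $\theta=1$. We show that insisting on this optimal constant, or on any constant below 2, can cost a factor of order $M$ in the state error. For odd $M\ge3$, a scalar integrator with alternating slopes 0 and 1, and relaxed controls that mix only adjacent components, we determine the tradeoff exactly. The best state error that can be guaranteed with deviation at most $\theta\ge1$ is $1+\frac{M-3}{2}\max\{0,2-\theta\}$ mesh sizes. Without vanishing constraints it is half a mesh size. For arbitrary slopes and $1\le\theta\le2$, we prove that $2-\theta$ times the a priori bound for $\theta=1$ can be unavoidable, up to a square-root term. A matching upper bound holds for all relaxed controls if the error is measured on one side and in the long run. The lower bounds use horizons exponential in $M$ and hold for all rounding algorithms, including those that know the dynamics.

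**Key words.** Optimal Control, Mixed-Integer Programming, Vanishing Constraints, Combinatorial Integral Approximation, Discrepancy

**AMS subject classifications.** 49M25, 90C11, 90C27, 11K38

## 1. Introduction.

Mixed-Integer Optimal Control Problems (MIOCPs) describe dynamic systems that are steered by choosing among finitely many controls. We consider problems of the form

$$
\begin{aligned}
\inf_{y,v}\ &J(y)\\
\text{s.t. }&\dot y(\tau)=f(y(\tau),v(\tau)),\quad y(0)=y_0,\\
&v(\tau)\in\{v_1,\dots,v_M\},\quad 0\le c(y(\tau),v(\tau))\quad\text{for a.a. }\tau\in[0,T],
\end{aligned}
\tag{MIOCP}
$$

where $J$ is continuous and $f$ and $c$ are Lipschitz continuous in $y$.

The decomposition approach [9, 10] first solves a convexified problem and then rounds its solution $\alpha$ to a binary control $\omega$ on a grid of mesh size $\Delta$. The constraint on $c$ is respected approximately by activating a control only where its relaxed value is positive [4]. This is the vanishing constraint condition (VC). A rounding is judged by its integral control deviation, the least $\theta$ for which all primitives of $\omega_i-\alpha_i$ starting at zero stay within $\theta\Delta$. The reason is that the state error admits an a priori bound proportional to $\theta\Delta$. Much work has therefore gone into reducing $\theta$, see Table 1.

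**Table 1.** *Known bounds on the integral control deviation on equidistant grids.*

| Method | (VC) | $\theta$ |
|---|---|---|
| Sum-up Rounding [4] | − | $\sum_{i=2}^M 1/i$ |
| Optimal rounding [8, 14] | − | $\frac{2M-3}{2M-2}$, tight |
| Sum-up Rounding for (VC) [7] | + | $\lfloor M/2\rfloor$ |
| Rounding via Matching (RVM) [3] | + | $1$, tight |

Bestehorn and Kirches [3] obtain $\theta=1$ under (VC) by bipartite matching, and they prove that this constant is optimal for $M\ge3$. Liu and Reis [6] trace the existence of such roundings to Tijdeman [13] and give another tight example. The article [3] also optimizes costs among the roundings with a prescribed $\theta$, and it suggests control-dependent tolerances as a way to use knowledge of the dynamics. Other variants of the decomposition are studied in [15].

Since the constant 1 cannot be improved, we ask whether the resulting state error can. Even for a scalar system with bounded right-hand side, the a priori bound for $\theta=1$ is of order $M\Delta$, because the deviations of the $M$ controls may add up. One might expect that a well-chosen matching makes them cancel.

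The known examples do not settle this. Those in [3, Theorem 4.6] and [6, Proposition 4] force a large deviation of just one control. An even cycle, as in [1, Section 2], forces many deviations to add up, but only for $\theta<1$, see Remark 4.6.

### 1.1. Contribution.

We construct relaxed controls for which cancellation is impossible for every rounding that satisfies (VC) with a given $\theta<2$.

For odd $M$, alternating slopes and relaxed controls that mix only adjacent components, we determine the exact tradeoff between $\theta$ and the state error (Theorem 4.2 and Table 2). At $\theta=1$ the worst case of the *best* rounding equals the a priori bound, which holds for *every* rounding. At $\theta=2$ the dependence on $M$ disappears. The loss is caused by (VC) (Proposition 4.4), and it occurs for a single MIOCP along a sequence of refined grids (Corollary 4.5).

**Table 2.** *Best state error that can be guaranteed, in units of $\Delta$, for odd $M\ge3$, alternating slopes and adjacent relaxed controls (Definition 4.1). All entries are exact.*

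| Allowed deviation | without (VC) | with (VC) |
|---|---|---|
| $\theta=1$ | $1/2$ | $(M-1)/2$ |
| $1<\theta<2$ | $1/2$ | $1+(M-3)(2-\theta)/2$ |
| $2\le\theta<\infty$ | $1/2$ | $1$ |
| no bound | $1/2$ | $1/2$ |

We then extend the lower bound to arbitrary slopes (Theorem 5.1). For the long-run one-sided error we prove an upper bound for all relaxed controls that matches it up to a square-root term and vanishes at $\theta=2$ (Theorem 5.4). We do not obtain a matching two-sided upper bound for all relaxed controls.

The construction starts from the slow drift behind the three-control examples in [3, 6]. We strengthen it so that the deviation of a prescribed control must sweep an interval of length almost 2, whatever the initial deviations and the finite tolerance are. In this form the example can be nested inside itself.

### 1.2. Structure of the Remainder.

Section 2 defines the rounding problem and recalls a rounding theorem. Section 3 contains the construction. The exact tradeoff is proved in Section 4, and Section 5 treats arbitrary slopes and relaxed controls. Section 6 concludes.

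### 1.3. Notation.

We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$ and $\{x\}=x-\lfloor x\rfloor$. The $i$-th unit vector is $u_i$. For a vector $z$ and an index set $A$ we put $z(A)=\sum_{i\in A}z_i$. Row $t$ of a matrix $\alpha$ is $\alpha_t$. A *word* is a finite sequence of rows, and products of words denote concatenation.

## 2. Approximating (MIOCP).

Throughout, the grid is equidistant with $N$ intervals of length $\Delta$. Its points are numbered $0,\dots,N$.

### 2.1. Control deviation and state error.

A *relaxed control* is a matrix $\alpha\in[0,1]^{N\times M}$ whose rows sum to 1. It is a *binary control* if its entries lie in $\{0,1\}$. We identify these matrices with piecewise constant functions.

**Definition 2.1** ($\theta$-rounding). *The* deviation *of a binary control $\omega$ from a relaxed control $\alpha$ is*

$$e(t):=\sum_{r=1}^t(\omega_r-\alpha_r)\in\mathbb R^M,\qquad t=0,\dots,N.$$

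*We call $\omega$ a* $\theta$-rounding *of $\alpha$ if $\|e(t)\|_\infty\le\theta$ for all $t$ and*

$$\omega_{t,i}=1\ \Rightarrow\ \alpha_{t,i}>0\qquad\text{for all }t\in[N],\ i\in[M].\tag{VC}$$

We work with the scalar integrator $f(y,v_i)=b_i$ with *slopes* $b\in\mathbb R^M$. Remark 5.2 transfers the lower bounds to general $f$. The maximal distance between the trajectories of $\omega$ and $\alpha$ is $\Delta$ times the *state error*

$$E_b(\omega,\alpha):=\max_t|b^Te(t)|.$$

Put

$$\Psi(b):=\min_{\lambda\in\mathbb R}\sum_{i=1}^M|b_i-\lambda|,\qquad R(b):=\max_ib_i-\min_ib_i.$$

The minimum is attained at a median. Hence $\Psi(b)$ is the sum of the $\lfloor M/2\rfloor$ largest slopes minus the sum of the $\lfloor M/2\rfloor$ smallest. As the entries of $e(t)$ sum to zero, every $\theta$-rounding satisfies the a priori bound

$$E_b(\omega,\alpha)\le\theta\,\Psi(b).\tag{2.1}$$

Condition (VC) alone does not force an error of this size.

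**Lemma 2.2.** *For all $b$ and $\alpha$ there is a binary control $\omega$ satisfying* (VC) *with $E_b(\omega,\alpha)\le R(b)/2$.*

*Proof.* Suppose that $D=b^Te(t-1)$ lies in $[-R/2,R/2]$, where $R=R(b)$. The possible next values are $D+b_i-b^T\alpha_t$ with $\alpha_{t,i}>0$. The smallest is at most $D$, the largest is at least $D$, and they differ by at most $R$. So one of the two lies in $[-R/2,R/2]$. ∎

### 2.2. Rounding along two laminar families.

A family of sets is *laminar* if any two members are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular [12, Chapter 41]. This gives the following standard result, compare Knuth's two-way rounding [5].

**Proposition 2.3.** *Let $\mathcal F$ be the union of two laminar families on a finite set $X$, and let $\gamma\in[0,1]^X$. Then $\gamma$ is a convex combination of vectors $z\in\{0,1\}^X$ that agree with $\gamma$ in its integral entries and satisfy*

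$$\lfloor\gamma(F)\rfloor\le z(F)\le\lceil\gamma(F)\rceil\qquad\text{for all }F\in\mathcal F.$$

Taking the rows of $\alpha$ as one family and the initial segments of its columns as the other shows that every relaxed control is a convex combination of its 1-roundings.

## 3. Forcing simultaneous deviations.

The basic element of the construction is a control $s$, the *shuttle*, which shares intervals alternately with two other controls $a$ and $h$.

**Definition 3.1** (Shuttle system). *A* shuttle system *consists of triples $(a_j,s_j,h_j)$ of controls, each with three distinct members, and sets $A_j\subseteq[M]$, $j\in[k]$, such that for every $j$*

*a) $s_j$ belongs to no other triple,*

*b) $a_j\in A_j$ and $s_j,h_j\notin A_j$,*

*c) every other triple is contained in $A_j$ or disjoint from $A_j$.*

**Definition 3.2** (Nested words). *Given a shuttle system and integers $q\ge2$ and $K\ge1$, define the rows*

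$$P_j:=\tfrac1q u_{a_j}+\big(1-\tfrac1q\big)u_{s_j},\qquad Q_j:=\tfrac1q u_{s_j}+\big(1-\tfrac1q\big)u_{h_j}$$

*and the word*

$$W_j:=\big((P_jQ_j)^{K-1}P_j\big)^q$$

*of length $L:=q(2K-1)$. Let $U_0$ be the empty word. The word $U_j$ arises from $W_j$ by inserting a copy of $U_{j-1}$ before the first row and after every row.*

The length of $U_k$ is $(L+1)^k-1$. A copy of a word in rows $t+1,\dots,t'$ *covers* the grid points $t,\dots,t'$. In particular, a copy of $U_0$ covers one grid point.

**Lemma 3.3.** *Let $\alpha$ contain $U_j$ as consecutive rows, let $\omega$ be a $\theta$-rounding of $\alpha$, and let $K>2q\theta|A_j|$. Then $e_{s_j}$ is constant on the grid points covered by each of the $L+1$ inserted copies of $U_{j-1}$. The largest and the smallest of these $L+1$ constants differ by at least $2-2/q$.*

*Proof.* We drop the index $j$. Every inserted row is supported on another triple. By (VC) and Definition 3.1, it changes neither $e_s$ nor $e(A)$. This proves the first claim. It also shows that the constants are exactly the values of $e_s$ before and after the rows of $W$.

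Let $x$ be the first of these values. Modulo 1, a row $P$ increases $e_s$ by $1/q$ and a row $Q$ decreases it by $1/q$, whichever control is activated. Number the $q$ factors $(PQ)^{K-1}P$ of $W$ by $r=0,\dots,q-1$. Then every row $P$ of factor $r$ starts from a value $e_s\equiv x+r/q\pmod 1$.

The rows $Q$ do not change $e(A)$. A row $P$ in which $s$ is activated decreases $e(A)$ by $1/q$. If this happened in all $K$ rows $P$ of a factor, then $e(A)$ would decrease by $K/q>2\theta|A|$. This is impossible, since $|e(A)|\le\theta|A|$ at all grid points.

Hence each factor $r$ contains a row $P$ in which $a$ is activated. In this row, $e_s$ falls from a value $x_r\equiv x+r/q\pmod 1$ to $x_r-(1-1/q)$. The numbers $x_0,\dots,x_{q-1}$ are distinct elements of $x+\frac1q\mathbb Z$, so

$$\max_rx_r-\min_rx_r\ge1-1/q.$$

Both $\max_rx_r$ and $\min_rx_r-(1-1/q)$ are among the constants, which proves the second claim. ∎

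An interval of length almost 2 inside $[-\theta,\theta]$ must extend to both sides of zero if $\theta<2$. While the outer shuttle rests at either end, the inner word is run completely. This makes the deviations add up.

**Proposition 3.4.** *Let $\alpha$ contain $U_k$ as consecutive rows, where $k\ge1$ and $K>2q\theta\max_j|A_j|$. Let $\omega$ be a $\theta$-rounding of $\alpha$ and put $\eta:=2-\theta-2/q$. Among the grid points covered by this copy of $U_k$ there are*

*a) for every $\sigma\in\{-1,1\}^k$, a point $t$ with $\sigma_je_{s_j}(t)\ge\eta$ for all $j\in[k]$,*

*b) a point $t$ with $\big|\sum_{j=1}^ke_{s_j}(t)\big|\ge1-1/q+(k-1)\eta$.*

*Proof.* We prove a) by induction on $k$, the case $k=0$ being empty. The constants of Lemma 3.3 for $j=k$ lie in $[-\theta,\theta]$. Thus the largest is at least $-\theta+2-2/q=\eta$, and the smallest is at most $-\eta$. So $\sigma_ke_{s_k}\ge\eta$ holds throughout some inserted copy of $U_{k-1}$. The induction hypothesis applied to this copy yields $t$.

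For b), Lemma 3.3 provides a sign $\sigma$ and an inserted copy of $U_{k-1}$ on which $\sigma e_{s_k}\ge1-1/q$. We apply a) to this copy with all signs equal to $\sigma$. ∎

## 4. The exact tradeoff for adjacent controls.

We now consider constraints that leave at most two neighboring controls available at any time.

**Definition 4.1** (Adjacent controls, alternating slopes). *A relaxed control is* adjacent *if every row is supported on a set $\{j,j+1\}$ with $j\in[M-1]$. The* alternating slopes *are $b_i=1$ for even $i$ and $b_i=0$ for odd $i$.*

**Theorem 4.2.** *Let $M\ge3$ be odd, let $b$ be the alternating slopes and let $1\le\theta<\infty$. Then*

$$\sup_\alpha\ \min_\omega\ E_b(\omega,\alpha)=\Gamma(\theta):=1+\frac{M-3}{2}\,(2-\theta)^+,$$

*where $\alpha$ ranges over the adjacent relaxed controls of all finite lengths and $\omega$ over the $\theta$-roundings of $\alpha$.*

Note that $\Gamma(1)=(M-1)/2=\Psi(b)$ is the a priori bound (2.1). We begin with the upper bound. The idea is to move the cumulative sums towards the integers before applying Proposition 2.3.

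**Lemma 4.3.** *Let $M\ge3$, let $b$ be the alternating slopes and let $1\le\theta\le2$. Every adjacent relaxed control has a $\theta$-rounding with $E_b(\omega,\alpha)\le\Gamma(\theta)$. For $\theta=2$ one can achieve $\max_t\|e(t)\|_\infty<2$ and $E_b(\omega,\alpha)<1$.*

*Proof.* Assign to each row $t$ a *type* $j$ such that $\alpha_t$ is supported on $\{j,j+1\}$. Let $\beta_t$ be the weight of the even member of this pair. We describe $\omega$ by $z\in\{0,1\}^N$, where $z_t=1$ activates the even member and $z_t=0$ the odd one.

Let $F_{j,t}$ be the set of rows of type $j$ in $[t]$, and put

$$X_j(t):=\beta(F_{j,t}),\qquad w_j(t):=z(F_{j,t})-X_j(t),\qquad w_0=w_M:=0.$$

Then

$$e_i(t)=(-1)^i\big(w_{i-1}(t)+w_i(t)\big),\qquad b^Te(t)=\sum_{j=1}^{M-1}w_j(t).\tag{4.1}$$

Let $\delta:=1-\theta/2\in[0,\frac12]$. For $n\in\mathbb Z$ and $r\in[0,1)$ define

$$\varphi(n+r):=\begin{cases}n&\text{if }r\le\delta,\\[2pt] n+\dfrac{r-\delta}{1-2\delta}&\text{if }\delta<r<1-\delta,\\[2pt] n+1&\text{otherwise.}\end{cases}$$

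This function is nondecreasing, with $\varphi(0)=0$ and $\varphi(x+1)=\varphi(x)+1$. For all $x$ we claim that

$$\big|x-\lfloor\varphi(x)\rfloor\big|\le1-\delta,\qquad\big|x-\lceil\varphi(x)\rceil\big|\le1-\delta,\tag{4.2}$$

$$x-\varphi(x)\le\delta-2\delta\{\varphi(x)\},\qquad\varphi(x)-x\le\delta-2\delta\{-\varphi(x)\}.\tag{4.3}$$

In the first and third case of the definition, $\varphi(x)$ is an integer within $\delta\le1-\delta$ of $x$, and all four inequalities follow. In the second case, (4.2) follows from $\delta<r<1-\delta$. Moreover $r=\delta+(1-2\delta)\{\varphi(x)\}$, so both parts of (4.3) hold with equality.

For a row $t$ of type $j$ put

$$\gamma_t:=\varphi(X_j(t))-\varphi(X_j(t-1)).$$

Then $\gamma_t\in[0,1]$, and $\gamma_t=\beta_t$ whenever $\beta_t\in\{0,1\}$. Furthermore $\gamma(F_{j,t})=\varphi(X_j(t))$. The sets $F_{j,t}$ form a laminar family, and so do the sets $[t]$. Let $z$ be one of the vectors that Proposition 2.3 provides for $\gamma$.

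Since $z_t=\beta_t$ whenever $\beta_t\in\{0,1\}$, condition (VC) holds. By (4.2) we have $|w_j(t)|\le1-\delta=\theta/2$. Hence $\omega$ is a $\theta$-rounding by (4.1).

To bound the state error, fix $t$ and write $X_j=X_j(t)$ and $\Phi=\sum_j\varphi(X_j)=\gamma([t])$. We have $z([t])\ge\Phi-\{\Phi\}$ and $\sum_j\{\varphi(X_j)\}\ge\{\Phi\}$. With (4.3) this gives

$$
\begin{aligned}
-b^Te(t)&\le\sum_{j=1}^{M-1}\big(X_j-\varphi(X_j)\big)+\{\Phi\}\\
&\le(M-1)\delta+(1-2\delta)\{\Phi\}\ \le\ 1+(M-3)\delta=\Gamma(\theta).
\end{aligned}
$$

The same bound for $b^Te(t)$ follows from $z([t])\le\Phi+\{-\Phi\}$ and the second part of (4.3).

For $\theta=2$ the function $\varphi$ is the identity. Then $|w_j(t)|<1$ and $|b^Te(t)|=|z([t])-\Phi|<1$, which proves the last claim. ∎

*Proof of Theorem 4.2.* Lemma 4.3 gives the upper bound for $\theta\le2$. For $\theta>2$ we use a 2-rounding.

For the lower bound let $k=(M-1)/2$ and

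$$(a_j,s_j,h_j):=(2j-1,\,2j,\,2j+1),\qquad A_j:=[2j-1],\qquad j\in[k].$$

This is a shuttle system. Its words are adjacent, and $b^Te=\sum_je_{s_j}$.

Let $\theta\le2$, $K=4qM$, and let $\alpha$ be any relaxed control containing $U_k$. By Proposition 3.4 b), every $\theta$-rounding of $\alpha$ satisfies

$$E_b(\omega,\alpha)\ge1-\frac1q+(k-1)\Big(2-\theta-\frac2q\Big)=\Gamma(\theta)-\frac{M-2}{q}.\tag{4.4}$$

For $\theta>2$ take $\alpha=U_1$ with $K>2q\theta$. Then $e_i=0$ for $i>3$, and Proposition 3.4 b) gives $E_b(\omega,\alpha)\ge1-1/q$. In both cases we let $q\to\infty$. ∎

Without (VC) the two goals do not conflict. We show this by the earliest deadline argument known from the chairman assignment problem [14], applied within each group of equal slopes. Proportionality on several levels at once is also studied in apportionment [11].

**Proposition 4.4.** *Let $b\in\{0,1\}^M$. For every relaxed control $\alpha$ there is a binary control $\omega$, possibly violating* (VC)*, with $\|e(t)\|_\infty\le1$ for all $t$ and $E_b(\omega,\alpha)\le1/2$.*

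*Proof.* Let $G_0$ and $G_1$ be the sets of controls with slope 0 and 1. If one is empty, any 1-rounding will do. Otherwise put $X_G(t):=\sum_{r\le t}\alpha_r(G)$ and

$$Z_{G_1}(t):=\big\lfloor X_{G_1}(t)+\tfrac12\big\rfloor,\qquad Z_{G_0}(t):=t-Z_{G_1}(t).$$

In each row exactly one of the two counters increases by 1, and we assign the row to that group. Then $|Z_G-X_G|\le1/2$ for both groups, which is the claim on the state error.

Fix a group $G$. Choose continuous, nondecreasing, unbounded functions $\xi_i$ on $[0,\infty)$, $i\in G$, with

$$\sum_{i\in G}\xi_i(x)=x,\qquad \xi_i(X_G(t))=\sum_{r\le t}\alpha_{r,i}.$$

They are obtained by linear interpolation and continuation with slope $1/|G|$. For $i\in G$ and each integer $m\ge1$, the *job* $(i,m)$ has the compact *window* $\xi_i^{-1}([m-1,m])$. Since $\xi_i$ increases from $m-1$ to $m$ on this window, an interval of length $\ell$ contains the windows of at most $\ell$ jobs.

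Put $x_p:=p-\frac12$. At each of $x_1,x_2,\dots$ we serve, among the unserved jobs whose windows have begun, one whose window ends first. Such a job exists, because $\sum_i(\lfloor\xi_i(x_p)\rfloor+1)>p-\frac12$ windows have begun at $x_p$.

Every job is served within its window. Suppose instead that a job is unserved at the end $d$ of its window, and let $x_{p_1}\le d<x_{p_1+1}$. Let $p_0\le p_1$ be the last index at which a job with window ending after $d$ was served, or $p_0=0$ if there is none. The missed job and the jobs served at $x_{p_0+1},\dots,x_{p_1}$ all have windows in $(x_{p_0},d]$. These are $p_1-p_0+1$ windows in an interval of smaller length, a contradiction.

In the $p$-th row assigned to $G$ we activate the control of the job served at $x_p$. Fix $t$ and let $x=X_G(t)$ and $p=Z_G(t)$, so that $x_p\le x\le x_{p+1}$. Every job $(i,m)$ among the first $p$ served jobs has $m-1\le\xi_i(x)$. Every job with $m<\xi_i(x)$ is among them, as its window ends before $x$. Hence $|e_i(t)|\le1$. ∎

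The single row $\frac12(u_1+u_2)$ forces the error $1/2$ for the alternating slopes. Together with Lemma 2.2, this completes Table 2.

The relaxed controls in Theorem 4.2 depend on the grid. The same loss occurs for one fixed problem. As usual, a relaxed control function is discretized by averaging over the grid intervals.

**Corollary 4.5.** *Let $M\ge3$ be odd. There is an instance of* (MIOCP) *with two states whose convexified problem has optimal value 0 and a unique optimal control $\widetilde\alpha$. Moreover, there are nested equidistant grids with mesh sizes $\Delta_n\to0$ such that on the $n$-th grid*

*a) for $1\le\theta\le2$, every $\theta$-rounding of $\widetilde\alpha$ has objective value at least $(\Gamma(\theta)-M/n)\Delta_n$,*

*b) some 2-rounding of $\widetilde\alpha$ has objective value at most $\Delta_n$.*

*Proof.* We define $\widetilde\alpha$ on $[0,1)$ in stages, starting from $I_0=[0,1)$, $\Delta_0=1$ and $\varepsilon_0=\frac12$. In stage $n\ge1$ let $U$ be the word from (4.4) with $q=n+1$, and let $\ell$ be its length. Refine the previous grid so that

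$$(\ell+1)\Delta_n\le\varepsilon_{n-1}\Delta_{n-1},$$

and let $I_n$ be the last interval of the new grid. Place $U$ on the $\ell$ intervals before $I_n$, and set $\widetilde\alpha=u_1$ on the rest of $I_{n-1}\setminus I_n$.

All rows on the $n$-th grid except the last are now fixed and adjacent. By Lemma 4.3 they have a rounding with deviation at most $2-\varepsilon_n$ and state error at most $1-\varepsilon_n$, for some $\varepsilon_n\in(0,1)$. This number is passed to the next stage.

The states obey $\dot y_1=b_i$ under control $v_i$, with alternating slopes, and $\dot y_2=1$, with $y(0)=0$. Let $S_i$ be the closure of $\{\tau:\widetilde\alpha_i(\tau)>0\}$ and put

$$c(y,v_i):=-\operatorname{dist}(y_2,S_i),\qquad J(y):=\max_{\tau\in[0,1]}\Big|y_1(\tau)-\int_0^\tau b^T\widetilde\alpha\Big|.$$

The convexified constraints $\alpha_i\,c(y,v_i)\ge0$ allow, almost everywhere, exactly the controls in the support of $\widetilde\alpha$. These are one control or two controls with different slopes. So $\widetilde\alpha$ is feasible, and up to null sets it is the only feasible control with $J=0$.

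Claim a) follows from (4.4). For b), extend the rounding of stage $n$ by activating control 1 on $I_n$. We have $\widetilde\alpha=u_1$ on all but at most a fraction $\varepsilon_n$ of $I_n$. Thus (VC) holds, and the deviations and the state error change by at most $\varepsilon_n$ on $I_n$. ∎

**Remark 4.6.**

a) The lower bound concerns all $\theta$-roundings. It therefore applies to every choice of costs in the matching approach [3] and in the shortest path approach [2] under (VC).

b) Control-dependent tolerances do not help as long as the even controls keep the tolerance $\theta$. The tolerances of the odd controls enter only through the bound on $e(A_j)$ in Lemma 3.3, and any finite values are absorbed by a larger $K$.

c) If the deviation is minimized, as in [3, Corollary 5.2], a short horizon already causes a loss. For even $M\ge4$, take the rows $\frac12(u_{2j-1}+u_{2j})$ followed by the rows $\frac12(u_{2j}+u_{2j+1})$, where $j\in[M/2]$ and $u_{M+1}=u_1$. This is the even cycle of [1, Section 2]. A rounding with deviation below 1 activates each control exactly once. There are two such roundings, and both have state error $M/4$ for the alternating slopes. However, every binary control satisfying (VC) is a 1-rounding here, so Lemma 2.2 gives the error $1/2$ at $\theta=1$.

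## 5. Arbitrary slopes and relaxed controls.

The lower bound does not depend on the special slopes of Section 4.

**Theorem 5.1.** *Let $b\in\mathbb R^M$ be nonconstant, let $\Psi=\Psi(b)$ and $R=R(b)$, and let $q\ge2$ be an integer. There is a relaxed control with $N<(3q)^M$ and at most two positive entries per row such that the following holds. For every $\theta\in[1,2]$, every $\theta$-rounding and each $\sigma\in\{-1,1\}$ there is a grid point $t$ with*

$$\sigma\,b^Te(t)\ge\Big(2-\theta-\frac2q\Big)\Psi-5\sqrt{\Psi R}.$$

For fixed $\theta<2$ and large $q$ and $\Psi/R$, the a priori bound (2.1) can thus be improved by at most a constant factor, while Lemma 2.2 achieves $R/2$. In the proof, the controls with large slopes serve as shuttles. Their two partners are given nearly equal slopes, so that the partners cannot offset the error.

*Proof.* Let $m:=\lceil\frac12\sqrt{\Psi/R}\,\rceil$. If $m=1$, the right-hand side is negative and $t=0$ will do for any relaxed control with one row. So let $m\ge2$.

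Assume $b_1\ge\dots\ge b_M$ and put $g_j:=b_j-b_{M+1-j}$ for $j\le\lfloor M/2\rfloor$. These numbers are nonincreasing, lie in $[0,R]$ and sum to $\Psi$. Split the indices $1,\dots,\lfloor M/2\rfloor$ into consecutive blocks of size $m$, the last possibly shorter. Let $j^*$ be the last index of the block containing $j$, and let $S:=\{j:j\ne j^*\}$. For $j\in S$ put

$$(a_j,s_j,h_j):=(M+1-j,\ j,\ M+1-j^*),\qquad A_j:=\{a_j\}.$$

This is a shuttle system. Let $\alpha$ be its nested word for $K=4q+1$. As $L+1=8q^2+q+1\le9q^2$ and $|S|\le M/2$, we have $N<(3q)^M$.

By (VC), controls outside the triples have deviation zero, and the deviations of the controls in the triples of one block sum to zero. Eliminating the deviations of the controls $h_j$ gives

$$b^Te=\sum_{j\in S}g_je_{s_j}+\sum_{j\in S}(b_{a_j}-b_{h_j})(e_{a_j}+e_{s_j}).\tag{5.1}$$

The controls $a_j$ and $h_j$ of different blocks occupy disjoint ranges of the sorted order, and each block has at most $m-1$ triples. Thus $\sum_{j\in S}|b_{a_j}-b_{h_j}|\le(m-1)R$. Since $\theta\le2$, the second sum in (5.1) is at most $4(m-1)R$ in absolute value.

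In a full block, $g_{j^*}$ is at most $1/m$ times the sum of the $g_j$ over the block. Therefore

$$\Psi-\Psi/m-R\le\sum_{j\in S}g_j\le\Psi.$$

We apply Proposition 3.4 a) with all signs equal to $\sigma$. Using $0\le2-\theta\le1$, we obtain a point $t$ with

$$\sigma\,b^Te(t)\ge\Big(2-\theta-\frac2q\Big)\Psi-\frac\Psi m-R-4(m-1)R.$$

Finally, $\Psi/m$ and $4(m-1)R$ are each at most $2\sqrt{\Psi R}$, and $R\le\sqrt{\Psi R}$. ∎

**Remark 5.2.** Let $f$ be a general right-hand side of (MIOCP), and place a fixed word of length $N$ on the first $N$ grid intervals. As $\Delta\to0$, both trajectories stay within $\mathcal O(N\Delta)$ of $y_0$ on these intervals. By Lipschitz continuity, their difference at grid point $t\le N$ is

$$\Delta\sum_{i=1}^Me_i(t)f(y_0,v_i)+\mathcal O(N^2\Delta^2).$$

So Theorem 5.1 bounds the first-order error in any direction $p$ from below, with $b_i=p^Tf(y_0,v_i)$.

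It remains to ask whether other relaxed controls force a larger coefficient than $2-\theta$. We answer this for the one-sided error, which governs the violation of an upper bound on the state, in the long run. Definition 2.1 extends directly to controls with infinitely many rows.

**Definition 5.3** (Persistent excess). *For $\theta\ge1$ let*

$$\Pi_b(\theta):=\sup_\alpha\ \inf_\omega\ \limsup_{t\to\infty}\,b^Te(t),$$

*where $\alpha$ ranges over all relaxed controls with infinitely many rows and $\omega$ over the $\theta$-roundings of $\alpha$.*

**Theorem 5.4.** *Let $b\in\mathbb R^M$ be nonconstant and let $1\le\theta<\infty$. Then*

$$(2-\theta)^+\Psi(b)-5\sqrt{\Psi(b)R(b)}\ \le\ \Pi_b(\theta)\ \le\ (2-\theta)^+\Psi(b).$$

*The upper bound holds with equality if $\theta\ge2$, and also if $b\in\{0,1\}^M$ and the number of ones differs from $M/2$.*

For the upper bound, we first spend $\theta-1$ of the tolerance on shifting the relaxed control towards small slopes. We then spend the remaining 1 on rounding.

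*Proof.* We start with the upper bound, for which it suffices to treat $\theta\le2$. Given $\alpha$, let $H$ be the graph on $[M]$ in which $i\ne j$ are adjacent if $\sum_t\alpha_{t,i}\alpha_{t,j}=\infty$.

For each component $C$ of $H$ choose a median of $(b_i)_{i\in C}$, and let $\lambda_i$ be this median for all $i\in C$. Then

$$\Psi':=\sum_i|b_i-\lambda_i|\le\Psi(b).$$

Define $\mu\in\{-1,0,1\}^M$ as follows. In each component $C$, it is $-1$ on $\lfloor|C|/2\rfloor$ controls with the largest slopes, $+1$ on $\lfloor|C|/2\rfloor$ other controls with the smallest slopes, and 0 on the remaining control, if any. Then $\mu(C)=0$ for all $C$, and $b^T\mu=-\Psi'$.

*Shifting.* We construct a relaxed control $\alpha'$ that vanishes wherever $\alpha$ does and has $\alpha'_t(C)=\alpha_t(C)$ for all $t$ and $C$, such that $g(t):=\sum_{r\le t}(\alpha'_r-\alpha_r)$ satisfies

$$\|g(t)\|_\infty\le\theta-1\ \text{ for all }t,\qquad g(t)\to(\theta-1)\mu.\tag{5.2}$$

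For $\theta=1$ or $\mu=0$ take $\alpha'=\alpha$. Otherwise, call a vector $\rho(u_i-u_j)$ a *transfer* if $\rho>0$ and $ij$ is an edge of $H$. Starting at any time, a transfer can be added to $g$ within finitely many rows, by moving weight at most $\alpha_{t,i}\alpha_{t,j}$ from $j$ to $i$ in row $t$. This keeps the entries nonnegative and changes them only if both are positive.

Since $\mu$ sums to zero on each component, it is a finite sum of transfers. In stage $n\ge1$ we carry out these transfers one after another, scaled by $2^{-n}(\theta-1)/p$, and do so $p$ times. This moves $g$ from $(1-2^{1-n})(\theta-1)\mu$ to $(1-2^{-n})(\theta-1)\mu$. For large $p$, the vector $g$ stays within $2^{-n}(\theta-1)$ of the segment between these points in the maximum norm. This yields (5.2).

*Rounding.* By Proposition 2.3, each finite initial part of $\alpha'$ is the mean of a random 1-rounding. Extend these random controls arbitrarily to infinite length. The space of infinite binary controls is compact and metrizable, so a subsequence of their distributions converges weakly. Each constraint and each entry involves only finitely many rows. Hence the limit is the distribution of a random 1-rounding $\omega$ of $\alpha'$ with $\mathbb E\,\omega_t=\alpha'_t$ for all $t$.

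The variables $Y_t:=\lambda^T(\omega_t-\alpha'_t)$ have mean zero, and

$$\mathbb E|Y_t|\le\sum_{i,j}\alpha'_{t,i}\alpha'_{t,j}|\lambda_i-\lambda_j|=\sum_{i,j}\alpha_{t,i}\alpha_{t,j}|\lambda_i-\lambda_j|.$$

The equality holds because $\lambda$ is constant on components. The right-hand side is summable over $t$, because $\lambda_i\ne\lambda_j$ implies that $ij$ is not an edge of $H$. Thus $\sum_tY_t$ converges almost surely and has mean zero. We fix an outcome $\omega$ that is a 1-rounding of $\alpha'$ and for which this series has a nonpositive sum.

Let $e'$ be the deviation of $\omega$ from $\alpha'$. Then $e=g+e'$, so $\omega$ is a $\theta$-rounding of $\alpha$ by (5.2). Moreover,

$$b^Te(t)=b^Tg(t)+(b-\lambda)^Te'(t)+\sum_{r\le t}Y_r.$$

The first term tends to $-(\theta-1)\Psi'$, the second is at most $\Psi'$, and the third has a nonpositive limit. Hence $\limsup_tb^Te(t)\le(2-\theta)\Psi'\le(2-\theta)\Psi(b)$.

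*Lower bounds.* A binary $\alpha$ is its own only rounding, so $\Pi_b(\theta)\ge0$. This settles $\theta\ge2$.

For $\theta<2$, concatenate the words of Theorem 5.1 for $q=2,3,\dots$. If $m=1$ in that proof, the claimed bound is negative and there is nothing to show. Otherwise all words use the same shuttle system, so (5.1) holds at all times. Proposition 3.4 applies to each word, which gives the first inequality of the theorem.

Finally let $b\in\{0,1\}^M$, and let the less frequent slope occur $k<M/2$ times, so that $\Psi(b)=k$. Use these $k$ controls as shuttles. Among the at least $k+1$ other controls, choose distinct $a_1,\dots,a_k$ and one further control as the common $h_j$, and put $A_j=\{a_j\}$. Concatenate the nested words with $K=4q+1$ for $q=2,3,\dots$.

We have $b^Te=\sigma\sum_je_{s_j}$, where $\sigma=1$ if the shuttles have slope 1 and $\sigma=-1$ otherwise. By Proposition 3.4 a), the word for $q$ covers a point with $b^Te\ge k(2-\theta-2/q)$. Hence $\Pi_b(\theta)\ge(2-\theta)k$. ∎

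## 6. Conclusion.

Under vanishing constraints, a small integral control deviation and a small state error can be incompatible. For odd $M$ and alternating slopes, no method that keeps the optimal bound $\theta=1$ of the matching approach has a better worst-case state error than the a priori estimate. Every fixed $\theta<2$ leaves an error linear in $M$. For these slopes and adjacent relaxed controls we determined the tradeoff exactly, and the dependence on $M$ ends at $\theta=2$. For arbitrary slopes and relaxed controls, $\theta=2$ removes the long-run one-sided error.

Two questions remain open. The first is whether $\theta=2$ allows a two-sided state error $o(M)$, uniformly in time, for all relaxed controls and all slopes in $[0,1]$. The second is whether the exponential horizon is necessary for $1\le\theta<2$.
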